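# Lower bounds on the dimension and the cost of mean-field descriptions of neural networks with random synaptic weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Faugeras, Touboul and Cessac solved the non-Markovian mean-field equations of random neural networks with an algorithm whose cost is quadratic in the time horizon $T$. They also argued that neural mass models only approximate these equations. We study how far the description can be compressed and the algorithm accelerated. We take one population with centered weights, a smooth sigmoid (analytic if there is no noise), any sufficiently small positive level of disorder, and a bounded scalar input. The only number to be predicted is the second moment of the time-averaged firing rate. We prove that every deterministic model with fewer than $n$ variables, depending continuously on the input, errs by more than $n^{-M}$ on some input. Here $M$ is a constant, $n$ is large and $T\ge Mn\log n$. We also construct inputs for which an off-diagonal block of the covariance has $n$ singular values of size at least $n^{-M}$. These two results are unconditional. Under the randomized Strong Exponential Time Hypothesis we prove that, for each $\delta>0$, some inverse polynomial accuracy cannot be reached in worst-case time $O(T^{2-\delta})$. Conversely, $O(T^2\varepsilon^{-\delta})$ arithmetic operations and Gaussian integrals give accuracy $\varepsilon$.

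**Keywords:** mean-field analysis, random connectivities, neural mass models, model reduction, fine-grained complexity.

## 1 Introduction

A mean-field theory is meant to replace a large number of neurons by a small number of variables. For rate neurons with linear intrinsic dynamics and deterministic weights it does so: the means and variances obey ordinary differential equations [19]. Random weights change the picture. The limit equation goes back to Amari [1] and to Sompolinsky, Crisanti and Sommers [17], and is justified in [3, 4]. It involves the covariance at all pairs of past times.

Faugeras, Touboul and Cessac [6] proved that this equation is well-posed for several populations with time-dependent inputs. They computed its solution by an iteration, each step of which costs $O((T/dt)^2)$ operations. They also explained why neural mass models such as that of Jansen and Rit miss the effect of the past. Hermann and Touboul [8] likewise observe that the variance no longer obeys a simple differential equation.

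These observations concern the way the equation is written. They leave open that a few well-chosen variables could summarize the past, or that a better algorithm could avoid most pairs of times. Both things happen for other two-time equations. Kaye and Golež [10] accelerate the Dyson equation by compressing off-diagonal blocks to low rank. Lang, Sachdev and Diehl [12], following earlier work of Kim and Latz [11], integrate the aging dynamics of spin glasses at an observed sublinear cost.

We show that for driven neural networks such gains cannot hold for all inputs. The obstruction already appears in the simplest model of [6]: one population, centered weights, and arbitrarily weak disorder, so that the iteration is a contraction. Writing down the whole covariance trivially takes quadratic time, so we ask for a single time average. The bounds concern worst-case inputs and inverse polynomial accuracy. We know of no earlier lower bound on the dimension of closures, or on the running time, for this equation.

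The proofs rest on one mechanism. A small perturbation of the input leaves a trace, which the random weights keep transforming in a way that depends on the later input. We show that the overlap of two traces is a sum over monotone alignments of the two inputs that followed them. For suitably coded inputs this sum measures a Hamming distance. A time average therefore compares every segment of the input with every other one.

Several ideas come from earlier work. Equations for two copies of a network are standard, see [16]. Kernels defined by similar Goursat problems appear in [13, 15], and series solutions for linear networks in [7]. Hardness of kernel sums through closest pair problems is due to Backurs, Indyk and Schmidt [2]. We use the hardness theorem of Rubinstein [14], together with his idea of preventing shifts by random strings. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [5]. The difficulty here is that the kernel cannot be chosen. It is defined implicitly by a fixed nonlinear equation, and we act on it only through one bounded current.

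Section 2 presents the model and section 3 its contracting regime. Section 4 contains the central estimate. The bounds on dimension and rank are proved in section 5, and those on running time in section 6. Technical proofs and a table of constants are in the appendices.

## 2 Mean-field equations for a driven population

### 2.1 The model

The Simple Model of [6], with one population, unit time constant and centered weights, reads
$$d\mathcal V(t)=\big(-\mathcal V(t)+U(t)+I(t)\big)\,dt+f\,d\mathcal W(t),\qquad t\ge0. \tag{1}$$
The initial value is centered Gaussian with variance $v_0=f^2/2$, and $\mathcal W$ is a Brownian motion. The field $U$ is centered Gaussian with covariance $\sigma^2\Delta^I$, where
$$\Delta^I(t,s)=\mathbb E\big[S(\mathcal V(t))S(\mathcal V(s))\big].$$
The three sources of randomness are independent. We put $\bar S(m)=\mathbb E\,S(m+\mathcal V(0))$. The following is assumed in all statements.

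**Assumption 2.1.**

1. $S$ is smooth and bounded, all its derivatives are bounded, and $S'>0$.
2. Either $f>0$, or $f=0$ and $S$ is real analytic. In both cases $\bar S$ is real analytic.
3. $0<\sigma\le\sigma_0$, where $\sigma_0>0$ is a sufficiently small constant depending only on $S$ and $f$.

The logistic function and $\tanh$ satisfy 1 and 2 for every $f\ge 0$. Until the end of section 4, and in appendices A to C, the constants $k,k_1,\dots$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $S$ and $f$.

Let $F(m,v,m',v',c)=\mathbb E[S(Y)S(Y')]$, where $(Y,Y')$ is Gaussian with means $m,m'$, variances $v,v'$ and covariance $c$. Gaussian integration by parts gives
$$\partial_m^i\partial_v^j\partial_{m'}^{i'}\partial_{v'}^{j'}\partial_c^lF=2^{-j-j'}\,\mathbb E\big[S^{(i+2j+l)}(Y)\,S^{(i'+2j'+l)}(Y')\big]. \tag{2}$$
So all derivatives of $F$ are bounded on its domain, which is the epigraph of a Lipschitz function in suitable coordinates. By Stein's theorem [18, Ch. VI, §3], $F$ extends to a function on $\mathbb R^5$ that is bounded with all its derivatives. We take the extension symmetric under $(m,v)\leftrightarrow(m',v')$.

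We extend $I$ by zero to negative times, and set $C_0(t,s)=v_0e^{-|t-s|}$, $\chi=\mathbf 1_{t,s\ge0}$ and
$$\mu^I(t)=\int_{-\infty}^te^{u-t}I(u)\,du,\qquad \mathcal K\varphi(t,s)=\int_{-\infty}^t\int_{-\infty}^se^{u-t+u'-s}\varphi(u,u')\,du'du .$$
The solution of (1) has mean $\mu^I$, and its covariance solves
$$C^I=C_0+\sigma^2\mathcal K[\chi\Delta^I],\qquad \Delta^I=F(X^I), \tag{3}$$
where $X^I(t,s)=\big(\mu^I(t),C^I(t,t),\mu^I(s),C^I(s,s),C^I(t,s)\big)$.

### 2.2 The observable

The horizon $T$ is an integer. A *step input* is a function $I:[0,T]\to[-1,1]$ that is constant between consecutive integers. We fix $\nu\in\{0,1\}$, put $w(t)=e^{-\nu(T-t)/T}$, and study
$$Q_T(I)=\mathbb E\Big[\Big(\frac1T\int_0^Tw(t)S(\mathcal V(t))\,dt\Big)^2\Big]=\frac1{T^2}\iint_{[0,T]^2}w(t)w(s)\Delta^I(t,s)\,dt\,ds .$$

**Example I: the spread of the firing rates.** For $\nu=0$, $Q_T$ is the second moment across neurons of the time-averaged rate. It is a finite-time Edwards–Anderson parameter.

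**Example II: a slow population.** Add a second population with time constant $T$, noise amplitude $\sqrt{2/T}$ and initial variance $1$. Let it receive centered weights from the first one, with $\sigma_{21}=1/T$ in the notation of [6]. Its variance at time $T$ is $1+Q_T$ with $\nu=1$.

### 2.3 Neural mass models

Let $T_1=\lfloor T/2\rfloor$.

**Definition 2.1.** A *closure of dimension $n$* consists of a continuous map $\Phi:[-1,1]^{T_1}\to\mathbb R^n$ and an arbitrary real function $\Psi$. Its *error* is the supremum over step inputs of
$$\big|\Psi\big(\Phi(I|_{[0,T_1]}),\,I|_{[T_1,T]}\big)-Q_T(I)\big| .$$

Any well-posed system $\dot z=A(t,z,I(t))$ in $\mathbb R^n$, with any readout of $z(T)$, is a closure: take $\Phi=z(T_1)$. The system may depend on $T$ and on all the parameters.

## 3 The contracting regime

### 3.1 The equation for two inputs

For $I\in L^\infty(\mathbb R)$, let $\hat C^I$ solve (3) with $\chi$ replaced by $1$, and put $\hat v^I(t)=\hat C^I(t,t)$. For two inputs we define $K$ and $\Gamma$ by
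$$K=\sigma^2\mathcal K\Gamma,\qquad\Gamma=F(X^{I,I'}),\qquad X^{I,I'}(t,s)=\big(\mu^I(t),\hat v^I(t),\mu^{I'}(s),\hat v^{I'}(s),K(t,s)\big). \tag{4}$$
This is the equation for two copies of the network with the same weights and independent noises.

The operator $\mathcal K$ has norm one for the uniform norm. For small $\sigma$, all these equations are therefore contractions, with constant at most $1/2$, on bounded continuous functions. The iterates of (3) starting from $C_0$ are covariances, so the extension of $F$ does not affect $C^I$. By the implicit function theorem, the solutions are smooth functions of $\sigma^2$ and of the inputs for the uniform norms, with uniformly bounded derivatives of each order. Moreover $|\hat v^I-v_0|+|K|\lesssim\sigma^2$. Equation (4) commutes with separate translations of $t$ and $s$.

### 3.2 Fading memory

We call $I$ and $J$ *$\varepsilon$-close at $t$* if $|I(u)-J(u)|\le\varepsilon e^{(t-u)/2}$ for almost all $u\le t$. The next lemma is proved in appendix A.

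**Lemma 3.1.**

(a) If $I,J$ are $\varepsilon$-close at $t$ and $I',J'$ are $\varepsilon$-close at $s$, then $|X^{I,I'}-X^{J,J'}|(t,s)\lesssim\varepsilon$.

(b) If $I,J$ are $\varepsilon$-close at both $t$ and $s$, then $|X^I-X^J|(t,s)\lesssim\varepsilon$.

(c) $|X^I-X^{I,I}|(t,s)\lesssim e^{-t/2}+e^{-s/2}+e^{-|t-s|/2}$.

### 3.3 Constant inputs

The analytic function $\Upsilon=\bar S\bar S''/\bar S'$ is not constant. Indeed, $\Upsilon\equiv0$ would make $\bar S$ affine, and a nonzero constant would make it strictly convex or concave. Neither is possible for a bounded, strictly increasing function on $\mathbb R$.

We can thus fix a rational $m_0\in(-\frac12,\frac12)$ with $\Upsilon'(m_0)\ne0$ and $\bar S''(m_0)\ne0$. Replacing $S(x)$ by $-S(-x)$ and $I$ by $-I$ changes neither $C^I$ nor $\Delta^I$, so we may suppose that $\bar S''(m_0)>0$. We put $\alpha_0=\bar S'(m_0)$.

For constant inputs $m,m'$ the vector $X^{m,m'}$ is constant. Let $q(m,m')=\partial_cF(X^{m,m'})$. The disorder prevents $q$ from being a product.

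**Lemma 3.2.** For $\eta>0$ small enough, depending on $\sigma$,
$$q(m_0+\eta\xi,m_0+\eta\xi')=\alpha_\xi\alpha_{\xi'}(1+\kappa\xi\xi'),\qquad\xi,\xi'=\pm1,$$
where $0<\kappa\lesssim\eta^2$, $\alpha_0/2\le\alpha_\pm\le2\alpha_0$ and $|\alpha_+-\alpha_-|\lesssim\eta$.

*Proof.* We have $K=\sigma^2\bar S(m)\bar S(m')+O(\sigma^4)$. By (2), in $C^2([-1,1]^2)$,
$$\log q(m,m')=g_\sigma(m)+g_\sigma(m')+\sigma^2\Upsilon(m)\Upsilon(m')+O(\sigma^4)$$
for some function $g_\sigma=\log\bar S'+O(\sigma^2)$. Hence $\partial_m\partial_{m'}\log q>0$ near $(m_0,m_0)$. Write $q_{\xi\xi'}$ for the four values, and set
$$\frac{1+\kappa}{1-\kappa}=\frac{\sqrt{q_{++}q_{--}}}{q_{+-}},\qquad\alpha_\xi^2=\frac{q_{\xi\xi}}{1+\kappa}.$$
The logarithm of the first ratio is half the integral of $\partial_m\partial_{m'}\log q$ over $[m_0-\eta,m_0+\eta]^2$. The claims follow. ∎

We write $\alpha=(\alpha_++\alpha_-)/2$.

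## 4 A response coefficient that measures Hamming distances

### 4.1 Coding vectors by words

Let $D=4d$ and fix signs $\epsilon_1,\dots,\epsilon_{2d}$. The *word* $x\in\{\pm1\}^D$ of a vector $a\in\{\pm1\}^d$ is the concatenation of the quadruples
$$(\epsilon_{2j-1}a_j,\ -\epsilon_{2j-1}a_j,\ \epsilon_{2j},\ -\epsilon_{2j}),\qquad j=1,\dots,d .$$
It consists of $2d$ *couples* of opposite letters. If $y$ is the word of $b$, then
$$\langle x,y\rangle=D\big(1-\operatorname{dist}(a,b)/d\big)\ge0, \tag{5}$$
where dist is the Hamming distance. Let $y^\circ$ be $y$ extended by zero to $\mathbb Z$.

**Definition 4.1.** The pair $(x,y)$ is *$(\theta,\Lambda)$-rigid* if, for all $0\le i_0<D$ and all integer sequences $(n_i)_{i_0<i\le D}$,
$$\sum_{i_0<i\le D}x_i\,y^\circ_{i+n_i}\le\langle x,y\rangle+\theta D+\Lambda\sum_{i_0<i<D}|n_{i+1}-n_i| .$$

**Lemma 4.1.** For each $\theta\in(0,1)$ there is $\Lambda\ge4$ with the following property. If $D$ is large in terms of $\theta$ and the signs $\epsilon_j$ are independent and uniform, then the words of any two given vectors, equal or not, form a $(\theta,\Lambda)$-rigid pair with probability at least $1-e^{-\theta^2D/100}$.

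The proof is in appendix B. From now on "rigid" refers to this $\Lambda$.

### 4.2 Probes and gates

Each letter will be presented during an integer time $G$, and we put $L=DG$. We extend words by $x_i=+1$ outside $\{1,\dots,D\}$ and write $x(t)=x_{\lceil t\rceil}$. We choose $\lambda\in[\sigma\alpha_0/4,\sigma\alpha_0/2]$ such that $\beta=e^{\lambda-1}$ is rational. The input attached to $x$ is
$$I^x_{p,r}(t)=m_0+\eta\,x(t/G)+p\,\beta^{\lfloor t\rfloor}\mathbf 1_{t\ge0}+r\,\mathbf 1_{t\ge L},\qquad t\in\mathbb R .$$
We call the third term the *probe* and the fourth the *gate*. They contribute $p\,h_p(t)$ and $r\,h_r(t)$ to the mean, where $h_r(t)=(1-e^{L-t})_+$ and, for $t\ge 0$,
$$h_p(t)=e^{-t}\int_0^t\rho(u)\,du,\qquad e^{\lambda u}\le\rho(u)=e^u\beta^{\lfloor u\rfloor}\le e^{1+\lambda u}. \tag{6}$$
For $t<0$, $h_p(t)=0$.

Let $\Gamma^{x,y}$ be the function $\Gamma$ of (4) for the inputs $I^x_{p,r}$ and $I^y_{p',r'}$. At $p=r=p'=r'=0$ we set
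$$\Xi^{x,y}=\partial_p\partial_r\partial_{p'}\partial_{r'}\Gamma^{x,y},\qquad\phi=\partial_cF\big(X^{I^x_{0,0},I^y_{0,0}}\big).$$
For $\varphi\ge0$ with $\sigma^2\|\varphi\|_\infty<1$, let $\Pi_\varphi$ be the bounded solution of the linear equation
$$\Pi_\varphi(t,s)=h_p(t)h_p(s)+\sigma^2\mathcal K[\varphi\Pi_\varphi](t,s). \tag{7}$$
The next lemma, proved in appendix C, shows that the many terms of the fourth derivative do not cancel. This is the reason why the probe decays slightly more slowly than the leak.

**Lemma 4.2.** For $\eta$ small, $\Xi^{x,y}$ vanishes outside $[L,\infty)^2$, and for some constant $k_1$
$$h_r(t)h_r(s)\,\Pi_\phi(t,s)\lesssim\Xi^{x,y}(t,s)\lesssim G^2\,\Pi_{\phi+k_1/G}(t,s).$$

### 4.3 The central estimate

**Proposition 4.3.** For each $\theta\in(0,1)$ there are a rational $\eta\in(0,\frac18]$, an integer $G$, and constants $\Theta>0$, $\gamma\ge1$, $D_0$, such that every rigid pair of words of length $D\ge D_0$ satisfies
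$$e^{-\Theta D+\gamma(\langle x,y\rangle-3\theta D)}\le\iint_{[L,L+1]^2}\Xi^{x,y}\le\iint_{\mathbb R^2}\Xi^{x,y}\le e^{-\Theta D+\gamma(\langle x,y\rangle+3\theta D)} .$$

*Proof.* We choose $\eta$ small, then $G$ large, then $D_0$ large, and we put
$$\Theta=2G(1-\sigma\alpha),\qquad\gamma=\sigma G\kappa\alpha .$$
Since $\gamma$ is proportional to $G$, an error $O(\sqrt G\,D+G)$ in the exponent is then smaller than $\gamma\theta D$.

*Step 1: sums over chains.* For a rectangle $\mathcal R$ let
$$Z_\varphi(\mathcal R)=1+\sum_{j\ge1}\sigma^{2j}\int\prod_{l=1}^j\varphi(t_l,s_l)\,dt_l\,ds_l ,$$
where the integral runs over *chains* of points of $\mathcal R$, that is, $t_1<\dots<t_j$ and $s_1<\dots<s_j$. Iterating (7) gives, for $t,s\ge0$,
$$e^{t+s}\Pi_\varphi(t,s)=\int_0^t\int_0^s\rho(u)\rho(u')\,Z_\varphi([u,t]\times[u',s])\,du'du. \tag{8}$$
If $\varphi(t,s)=g(t)g'(s)$ on $\mathcal R$ for two nonnegative functions $g,g'$, then $Z_\varphi(\mathcal R)=\sum_jz^{2j}/j!^2$ with $z=\sigma(\int g\int g')^{1/2}$. In that case, by Stirling's formula,
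$$e^{2z}/(1+z)\lesssim Z_\varphi(\mathcal R)\le e^{2z}. \tag{9}$$

*Step 2: removing the transients.* Put $\psi(t,s)=\alpha_{x(t)}\alpha_{y(s)}(1+\kappa x(t)y(s))$ and $\{t\}=t-G\lfloor t/G\rfloor$. Lemmas 3.1(a) and 3.2 give
$$|\phi(t,s)-\psi(t/G,s/G)|\lesssim e^{-\{t\}/2}+e^{-\{s\}/2}.$$
Let $\omega_-(t)=(1-k_2e^{-\{t\}/2})_+$ and $\omega_+(t)=1+k_2/G+k_2e^{-\{t\}/2}$, with $k_2\ge2$ large. Since $\phi\ge0$ and $\psi\gtrsim 1$,
$$\omega_-(t)\omega_-(s)\,\psi(\tfrac tG,\tfrac sG)\le\phi(t,s),\qquad\phi(t,s)+\tfrac{k_1}G\le\omega_+(t)\omega_+(s)\,\psi(\tfrac tG,\tfrac sG).$$
Put $G_\pm=\int_0^G\omega_\pm=G+O(1)$. The change of variable $t\mapsto G_\pm^{-1}\int_0^t\omega_\pm$ sends the time interval of the $i$th letter onto $[i-1,i]$. Also $\omega_-$ vanishes on $[0,1]$ and $\omega_+\ge1$. So (6) and (8) yield, for $t,s\ge L$ and $D'=\lceil(t\vee s)/G\rceil$,
$$e^{t+s}\Pi_\phi(t,s)\ge Z_{G_-^2\psi}([0,D]^2), \tag{10}$$
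$$e^{t+s}\Pi_{\phi+k_1/G}(t,s)\lesssim(GD')^2\sup_{0\le u,u'<D'}e^{\lambda G_+(u+u')}Z_{G_+^2\psi}([u,D']\times[u',D']). \tag{11}$$

*Step 3: the lower bound.* We keep only the chains contained in the $2\times2$ diagonal squares attached to the couples. Their sum is a product over these squares.

If $x=y$ on a couple, we keep its two diagonal unit squares, on which $\psi=\alpha_\pm^2(1+\kappa)$. If $x=-y$ on a couple, we use $\psi\ge(1-\kappa)\alpha_{x(t)}\alpha_{y(s)}$ on the whole square. By (9),
$$\log Z_{G_-^2\psi}([0,D]^2)\ge2\sigma G\alpha\sum_{i=1}^D\sqrt{1+\kappa x_iy_i}-O(D\log G).$$
Now $2\sqrt{1+u}\ge2+u-u^2$ for $|u|\le1$, and we may suppose $\kappa\le\theta$. The lower bound follows from (10) and lemma 4.2.

*Step 4: coarse graining.* Fix $u,u'$ in (11), and put $E=D'-D$ and $i_0=\lfloor u\rfloor$. To a chain we attach a nondecreasing sequence $(s_i)_{i_0\le i\le D'}$. Its term $s_i$ is the largest ordinate of a point with abscissa at most $i$, or $u'$ if there is none, rounded down to a multiple of $1/G$. There are at most $\binom{GD'+D'}{D'}\le(e(G+1))^{D'}$ such sequences.

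The points with abscissa in $(i-1,i]$ have ordinates in $[s_{i-1},s_i+1/G]$. On this column $\psi$ depends only on the ordinate. For $i_0<i\le D'$ put
$$A_i=\alpha_{x_i},\qquad B_i=\int_{s_{i-1}}^{s_i}\alpha_{y(s)}\big(1+\kappa x_iy(s)\big)\,ds .$$
Applying (9) to each column, we obtain
$$\log Z_{G_+^2\psi}([u,D']\times[u',D'])\le\sigma G\max_{(s_i)}\sum_i2\sqrt{A_iB_i}+O(\sqrt G\,D'). \tag{12}$$

*Step 5: the best alignment.* Define
$$N=\sum_i\big(\sqrt{A_i}-\sqrt{B_i}\big)^2,\qquad V=\sum_i|s_i-s_{i-1}-1|,\qquad\Sigma=\sum_ix_i\int_{s_{i-1}}^{s_i}y(s)\,ds .$$
We have $\sum_i2\sqrt{A_iB_i}=\sum_i(A_i+B_i)-N$. Each word contains both letters equally often, and $\alpha_\pm\ge\alpha_0/2$. Therefore
$$\sum_i2\sqrt{A_iB_i}\le2\alpha D-\frac{\alpha_0}2(i_0+s_{i_0})+\kappa\alpha\Sigma-N+O(E+\kappa\eta D'). \tag{13}$$

In $\Sigma$ we drop the terms with $i>D$, then replace $y$ by $y^\circ$, and then replace $[s_{i-1},s_i]$ by $[s_i-1,s_i]$. This costs at most $2E+2V$. What remains is
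$$\int_0^1\sum_{i_0<i\le D}x_i\,y^\circ_{i+n_i(z)}\,dz,\qquad n_i(z)=\lceil s_i-z\rceil-i .$$
Since $\int_0^1|n_i(z)-n_{i-1}(z)|\,dz=|s_i-s_{i-1}-1|$, rigidity gives
$$\Sigma\le\langle x,y\rangle+\theta D+2E+(\Lambda+2)V .$$
By (5) this also holds when $i_0\ge D$.

Next, $A_i-B_i=\alpha(1-s_i+s_{i-1})+O(\eta(1+s_i-s_{i-1}))$. The Cauchy–Schwarz inequality gives $\sum_i|A_i-B_i|\lesssim\sqrt{ND'}$. Hence $V\lesssim\sqrt{ND'}+\eta D'$, and
$$\kappa\alpha(\Lambda+2)V-N\le k\,\kappa(\kappa\Lambda^2+\eta\Lambda)D' .$$
For $\eta$ small in terms of $\theta$, (13) becomes
$$\sum_i2\sqrt{A_iB_i}\le2\alpha D+\kappa\alpha\big(\langle x,y\rangle+2\theta D\big)-\frac{\alpha_0}2(i_0+s_{i_0})+O(E). \tag{14}$$

*Step 6: the upper bound.* Because $\lambda\le\sigma\alpha_0/2$, the negative term in (14) absorbs the exponent $\lambda G_+(u+u')$ in (11), up to $O(G+D')$. Combining (11), (12), (14) and lemma 4.2, we get
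$$\log\Xi^{x,y}(t,s)\le-t-s+2\sigma G\alpha D+\gamma\big(\langle x,y\rangle+2\theta D\big)+O(\sigma GE+\sqrt G\,D'+G).$$
For $\sigma_0$ small and $G$ large, the errors proportional to $E$ add up to at most $GE/2$. Moreover $GE\le t+s-2L+G$. Integrating over $[L,\infty)^2$ gives the upper bound. ∎

The threshold $\sigma_0$ does not depend on $\theta$. One fixed network therefore measures distances to any prescribed fraction of $d$.

## 5 Lower bounds on the dimension

From here on, implied constants may also depend on $\sigma$ and $\theta$.

### 5.1 Long inputs

Let $n$ be large, and let $d\ge100\,\theta^{-2}\log n$ with $d=O(\log n)$. By lemma 4.1, any $n^2$ given pairs of vectors all have rigid words with probability at least $1-n^{-2}$. Let $\zeta$ be a power of two such that
$$n^{-O(1)}\le\zeta\le n^{-3}e^{-(\Theta+4\gamma)D},$$
and put $R=\lceil14\log(1/\zeta)\rceil$ and $W=L+2R$. Then $e^{-R/2}\le\zeta^7$ and $W=O(\log n)$.

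For $T\ge W$ define
$$\mathcal G(x,y)=\iint_{[0,L+R]^2}e^{\nu(t+s)/T}\,\Xi^{x,y}(t,s)\,dt\,ds .$$
By proposition 4.3, rigid pairs satisfy
$$\big|\log\mathcal G(x,y)+\Theta D-\gamma\langle x,y\rangle\big|\le4\gamma\theta D,\qquad\text{and so}\quad\mathcal G(x,y)\ge n^3\zeta. \tag{15}$$

An *episode* $(x;p,r)$ is a piece of input of duration $W$. It equals $I^x_{p,r}$ during its first $L+R$ units of time, which form its *active part*, and $m_0+\eta$ during the last $R$ units. For $u\in[-1,1]$, the *doublet* $(x,u)$ consists of the two consecutive episodes
$$(x;\,-u\zeta^2,\,0),\qquad(x;\,u\zeta^2e^{-\nu W/T},\,\zeta).$$

Consider a step input made of disjoint doublets $(x^e,u_e)$ starting at integer times $t_e$, and equal to $m_0+\eta$ elsewhere. Each doublet is either *early*, meaning contained in $[R,T_1]$, or *late*, meaning contained in $[T_1,T]$. For $\xi,\xi'=\pm1$, let $I_{\xi\xi'}$ be obtained by multiplying the early amplitudes $u_e$ by $\xi$ and the late ones by $\xi'$.

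**Lemma 5.1.** We have
$$\sum_{\xi,\xi'}\xi\xi'\,Q_T(I_{\xi\xi'})=\frac{8\zeta^6}{T^2}\sum_{e\text{ early}}\ \sum_{e'\text{ late}}w(t_e)w(t_{e'})\,u_eu_{e'}\,\mathcal G(x^e,x^{e'})+O(\zeta^7).$$

*Proof.* At time $u$ after its start, a probe is $O(e^{-u/2})$. Hence $I_{+\xi'}$ and $I_{-\xi'}$ are $O(e^{-R/2})$-close at every time outside the early active parts. The same holds for $I_{\xi+}$ and $I_{\xi-}$ outside the late active parts. By lemma 3.1(b), $\sum\xi\xi'\Delta^{I_{\xi\xi'}}(t,s)=O(\zeta^7)$ unless one of $t,s$ lies in an early active part and the other in a late one.

Suppose that $t$ lies in the active part of an early episode $(x;p,r)$ of an input $I$, and $s$ in that of a late episode $(y;p',r')$. Let $\hat t,\hat s$ be the times elapsed since these episodes began. Then $t,s,s-t\ge R$, and each episode is preceded by $R$ units of time at level $m_0+\eta$. Lemma 3.1(c) and (a) give
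$$X^I(t,s)=X^{I^x_{p,r},I^y_{p',r'}}(\hat t,\hat s)+O(\zeta^7). \tag{16}$$
As $|p|,|p'|\le\zeta^2$, Taylor's formula gives
$$\sum_{\xi,\xi'}\xi\xi'\,\Gamma^{x,y}\big|_{(\xi p,r,\xi'p',r')}=4pp'\,\partial_p\partial_{p'}\Gamma^{x,y}\big|_{(0,r,0,r')}+O(\zeta^8).$$
We multiply by $w(t)w(s)$ and add over the four pairs of episodes of two doublets, at fixed $\hat t,\hat s$. The factor $e^{-\nu W/T}$ compensates for the growth of $w$, so we obtain a second difference in $(r,r')$. It equals
$$4\zeta^6w(t_e)w(t_{e'})\,u_eu_{e'}\,e^{\nu(\hat t+\hat s)/T}\,\Xi^{x^e,x^{e'}}(\hat t,\hat s)+O(\zeta^7). \tag{17}$$
It remains to integrate and to use the symmetry in $t,s$. ∎

### 5.2 The dimension of closures

Take $\theta=1/100$ and $d=\lceil100\,\theta^{-2}\log n\rceil$. By Hoeffding's inequality and lemma 4.1, a random choice provides $n$ vectors at mutual distances at least $d/4$ whose words $x^1,\dots,x^n$ form only rigid pairs. Put $\mathcal G_*=e^{-\Theta D+\gamma(1-4\theta)D}$. By (5) and (15),
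$$\mathcal G(x^i,x^i)\ge\mathcal G_*\ge n^3\zeta,\qquad0\le\mathcal G(x^i,x^j)\le n^{-2}\mathcal G_*\quad(i\ne j). \tag{18}$$

**Theorem 5.2.** Under assumption 2.1 there are $M$ and $n_0$, depending only on $S,f,\sigma$, such that for $n\ge n_0$ and $T\ge Mn\log n$, every closure of dimension less than $n$ has error larger than $n^{-M}$.

*Proof.* Let $j_0=\lfloor(T_1-R)/(2nW)\rfloor$. If $M$ is large, then $j_0\gtrsim T/(nW)$. For $u\in\mathbb R^n$ with $\|u\|_\infty=1$, we place in $[R,T_1]$ a succession of $j_0$ copies of the list of doublets $(x^1,u_1),\dots,(x^n,u_n)$.

The state $\Phi$ is then a continuous map from an $(n-1)$-sphere to $\mathbb R^{n-1}$. By the Borsuk–Ulam theorem, it takes the same value at some $u$ and at $-u$. Choose $l$ with $|u_l|=1$, and place $nj_0$ copies of the doublet $(x^l,1)$ in $[T_1,T]$.

The closure makes the same prediction for $I_{+\xi'}$ and $I_{-\xi'}$. If its error is $\varepsilon$, the left side in lemma 5.1 is therefore at most $4\varepsilon$ in absolute value. By (18), and since $e^{-1}\le w\le1$, the main term on the right has absolute value at least
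$$\frac{8\zeta^6}{T^2}\,nj_0^2\,e^{-1}\Big(e^{-1}-\frac1n\Big)\mathcal G_*\gtrsim\frac{n^2}{W^2}\,\zeta^7 .$$
For $n$ large this forces $\varepsilon>\zeta^7$, and $\zeta^7\ge n^{-M}$ if $M$ is large. ∎

So for small $\varepsilon$, accuracy $\varepsilon$ over a long horizon requires at least $\lfloor\varepsilon^{-1/M}\rfloor$ variables. Accuracy $T^{-M}$ requires $\Omega(T/\log T)$ variables. This last bound is optimal up to the logarithm, because one can store the $T_1$ input values.

**Remark.** The disorder is responsible for this. For $\sigma=0$ we have $\Delta^I(t,s)=\bar S(\mu^I(t))\bar S(\mu^I(s))+O(e^{-|t-s|})$. With $j=O(\log(1/\varepsilon))$, it then suffices to store the last $j$ input values, $\mu^I(T_1-j)$, the integral of $w\bar S(\mu^I)$ over $[0,T_1]$, and the contribution of $[0,T_1]^2$ to $Q_T$. Thus $O(\log(1/\varepsilon))$ variables are enough for every $T$.

### 5.3 The rank of the covariance

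**Theorem 5.3.** Under assumption 2.1, $M$ and $n_0$ can be chosen so that the following also holds. For $n\ge n_0$ and $T\ge Mn\log n$ there is a step input for which the kernels $C^I$ and $\Delta^I$, as operators from $L^2[T_1,T]$ to $L^2[0,T_1]$, both have $n$th singular value at least $n^{-M}$.

*Proof.* Take $\nu=0$ and place the $2n$ doublets $(x^i,\pm1)$ both in $[R,T_1]$ and in $[T_1,T]$. Let $g_i$ equal $\pm1$ on the active parts of the early doublet $(x^i,\pm1)$, and $0$ elsewhere. Define $\tilde g_j$ in the same way with the late doublets. Each family is orthogonal, with squared norms at most $4W$. By (16) and the computation leading to (17),
$$\iint g_i(t)\tilde g_j(s)\Delta^I(t,s)\,dt\,ds=4\zeta^6\mathcal G(x^i,x^j)+O(W^2\zeta^7).$$
By (18), this matrix is the sum of a diagonal matrix with entries at least $4\zeta^6\mathcal G_*$ and a matrix of norm $o(\zeta^6\mathcal G_*)$. The $n$th singular value of the operator is therefore $\gtrsim\zeta^6\mathcal G_*/W\ge n^{-O(1)}$.

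For $C^I$ we use the last coordinate of (16). This replaces $\Xi$ by $\sigma^2\mathcal K\Xi$. Since $\Xi\ge0$, the integral of $\mathcal K\Xi$ over $[0,L+R]^2$ lies between $\frac14\iint_{[L,L+1]^2}\Xi$ and $\iint_{\mathbb R^2}\Xi$. So (18) holds up to constant factors, and the same argument applies. ∎

## 6 The cost of solving the mean-field equations

### 6.1 Lower bound

The randomized Strong Exponential Time Hypothesis (SETH) [9] states that for each $\delta>0$ there is $l$ such that no bounded-error algorithm solves $l$-SAT with $N$ variables in time $O(2^{(1-\delta)N})$. We use the following consequence.

**Theorem 6.1** (Rubinstein [14, Theorem 4.1 and its proof]). Assume SETH. For each $\delta>0$ there are $c,\theta_0>0$ with the following property. No bounded-error algorithm running in time $O(n^{2-\delta})$ can, given two sets of $n$ vectors in $\{\pm1\}^d$ with $d\le c\log n$, estimate the least Hamming distance between the sets to within $\theta_0d$.

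The theorem is stated in [14] with a relative error. The additive form holds because the hard instances have dimension $2T'm$ and least distance either $(T'-1)m$ or at least $T'm$, where $T'$ is a constant. The reduction is deterministic, so it applies to randomized algorithms.

**Theorem 6.2.** Fix $S,f,\sigma$ satisfying assumption 2.1, and assume SETH. For each $\delta>0$ there is $M$ with the following property. No algorithm running in time $O(T^{2-\delta})$ can compute $Q_T(I)$ to within $T^{-M}$, with probability at least $2/3$, for all step inputs whose values have at most $M\log T$ binary digits.

*Proof.* We may suppose $\delta\le1$. Take $c,\theta_0$ from theorem 6.1 for $\delta/2$, with $\theta_0<1$, and put $\theta=\theta_0/6$.

Given two sets of $n$ vectors, we repeat all coordinates equally often until $d\ge100\,\theta^{-2}\log n$. This preserves relative distances. We draw the signs $\epsilon_j$ at random and form the words $x^1,\dots,x^n$ and $y^1,\dots,y^n$. With probability at least $1-n^{-2}$, all pairs $(x^i,y^j)$ are rigid.

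Let $T=2(R+2nW)=O(n\log n)$. We take the $(x^i,1)$ as early doublets and the $(y^j,1)$ as late ones. The four inputs $I_{\xi\xi'}$ can be written to precision $\zeta^7$ in time $n(\log n)^{O(1)}$. By lemma 3.1(b), this rounding changes $Q_T$ by $O(\zeta^7)$.

Suppose that the algorithm exists, with $M$ large enough that $T^{-M}\le\zeta^7$ and the rounded inputs are admissible. We run it on the four inputs, taking medians of a constant number of runs. By lemma 5.1 we obtain
$$\frac{8\zeta^6}{T^2}\sum_{i,j}w_{ij}\,\mathcal G(x^i,y^j)+O(\zeta^7),\qquad e^{-2}\le w_{ij}\le1 .$$
By (15) the error is negligible compared with the sum. All terms are positive, so we know $\max_{i,j}\mathcal G(x^i,y^j)$ up to a factor $O(n^2)\le e^{\gamma\theta D}$.

By (15) again, this determines $\max_{i,j}\langle x^i,y^j\rangle/D$ to within $5\theta$. With fixed rational approximations of $\Theta$ and $\gamma$, we compute it to within $6\theta$. By (5) we have estimated the least distance to within $\theta_0d$, in total time $O(n^{2-\delta/2})$. This contradicts theorem 6.1. ∎

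### 6.2 Upper bound

The scheme of [6] is of first order in $dt$, so its cost at accuracy $\varepsilon$ grows at least like $T^2\varepsilon^{-2}$. Standard high-order interpolation removes almost all of the second factor, as shown in appendix D.

**Proposition 6.3.** Under assumption 2.1, for each $\delta>0$ and each step input, $C^I$, $\Delta^I$ and $Q_T(I)$ can be computed with uniform error $\varepsilon\le\frac12$ using $O_\delta(T^2\varepsilon^{-\delta})$ arithmetic operations and evaluations of $F$ and $\exp$.

Thus $T^2\varepsilon^{-o(1)}$ such operations suffice, whereas under SETH a running time $T^{2-\delta}\varepsilon^{-o(1)}$ is impossible for every $\delta>0$.

## 7 Discussion

Lemma 3.1 says that each value $\Delta^I(t,s)$ depends essentially on two short segments of the input. This is compatible with the lower bounds, which come from the number of segments that the network can tell apart. Among segments of length $O(\log n)$ there are $n$ that leave nearly orthogonal traces of inverse polynomial size, and a time average retains all of them.

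The inputs we use are designed, the exponents $M$ are very large, and the observable involves a long time average. Our results therefore do not contradict the success of the methods of [10, 11, 12] on particular solutions, nor the usefulness of neural mass models at moderate accuracy. They exclude guarantees valid for all inputs. In particular, no hierarchy of deterministic neural mass models can have a worst-case error that decays faster than every power of its dimension, uniformly in the horizon.

## 8 Conclusion and further work

The dependence on the past emphasized in [6] cannot be removed by a choice of finitely many variables, however weak the disorder. Under SETH, the quadratic dependence of their algorithm on the horizon is optimal at inverse polynomial accuracy. Two questions remain.

**Sharp exponents.** We do not know the best exponent $M$ in theorem 5.2, or how it depends on $\sigma$.

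**Strong disorder.** Lemmas 3.1, 3.2 and 4.2 use the smallness of $\sigma$. Our proofs do not cover the chaotic phase.

## A Proof of lemma 3.1

We use a comparison principle. Let $\mathcal Ae(t,s)$ denote either $e(t,s)$ or $e(t,s)+e(t,t)+e(s,s)$. We work on $\mathbb R^2$ or on a lower left quadrant, which must be symmetric in the second case. If $e\ge0$ is bounded, $g\ge0$ and $3k\sigma^2<1$, then iteration shows that
$$e\le g+k\sigma^2\mathcal K\mathcal Ae\quad\text{and}\quad k\sigma^2\mathcal K\mathcal Ag\le g/2\quad\Longrightarrow\quad e\le2g. \tag{19}$$

Let $I,J$ be $\varepsilon$-close at $t$. Their means differ by at most $2\varepsilon e^{(t-u)/2}$ at $u\le t$. We apply (19) to the difference of the covariances on $(-\infty,t]^2$, with $g$ a multiple of $\varepsilon(e^{(t-u)/2}+e^{(t-u')/2})$. Here $\mathcal Kg=2g$ and $\mathcal Ag=3g$. So the variances differ by $O(\varepsilon e^{(t-u)/2})$, both for $C$ and for $\hat C$. The same holds at $s$.

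We now regard the variances as data, and apply (19) on $(-\infty,t]\times(-\infty,s]$ with $g$ a multiple of $\varepsilon(e^{(t-u)/2}+e^{(s-u')/2})$. This proves (a) and (b).

For (c), note that $1-\chi\le e^{-t/2}+e^{-s/2}$. By (19), $|C^I-\hat C^I|\lesssim e^{-t/2}+e^{-s/2}$. The equations for $\hat C^I$ and for $K$ with $I'=I$ contain the same variances and differ only by $C_0$. Since $g=e^{-|t-s|/2}$ satisfies $\mathcal Kg\le4g$, we get $|\hat C^I-K|\lesssim e^{-|t-s|/2}$. ∎

## B Proof of lemma 4.1

Let $V=\sum_i|n_{i+1}-n_i|$. If $V>D/\Lambda$, the inequality of definition 4.1 follows from (5). If $V\le D/\Lambda$ and $|n_{i_0+1}|>2D$, its left side is zero. The number of remaining choices of $i_0$ and $(n_i)$ is at most
$$D(4D+1)\,\big(2e(\Lambda+1)\big)^{D/\Lambda},$$
because $\mathbb Z^D$ has at most $2^j\binom{D+j}j$ points of $\ell^1$ norm at most $j$. We take $\Lambda\ge4$ so large that the last factor is at most $e^{\theta^2D/200}$.

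Fix one such choice. Consider first the terms for which $i$ and $i+n_i$ lie in the same couple. Suppose that the $j$th quadruple lies within the range of summation and that $n_i$ is constant on it. Its terms of this kind add up to $2(a_jb_j+1)$ if $n_i=0$, to $-(a_jb_j+1)$ if $n_i=\pm1$, and to $0$ otherwise. In all cases this is at most its nonnegative contribution $2(a_jb_j+1)$ to $\langle x,y\rangle$. At most $V+1$ other quadruples meet the range. So these terms add up to at most $\langle x,y\rangle+4V+4$.

Every other nonzero term has the form $\pm\epsilon_l\epsilon_{l'}$, where $l$ is the index of the couple containing $i$ and $l'\ne l$. The terms with $l'<l$, added in increasing order of $l$, form a martingale with $D/2$ increments bounded by $2$. So do the terms with $l'>l$, added in decreasing order. By Azuma's inequality, each of the two sums exceeds $\theta D/4$ with probability at most $e^{-\theta^2D/64}$. Since $\frac1{64}-\frac1{200}>\frac1{100}$, a union bound concludes the proof for large $D$. ∎

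## C Proof of lemma 4.2

The statement on the support follows from lemma 3.1(a) with $\varepsilon=0$.

All derivatives below are taken at $p=r=p'=r'=0$. For $B\subset\{p,r,p',r'\}$, let $\partial_B$ be the corresponding derivative. Let $h_B$ be the product of the corresponding factors among $h_p(t),h_r(t),h_p(s),h_r(s)$, all of which lie in $[0,1]$. We call $B$ *mixed* if it contains both a primed and an unprimed letter.

By (6), $e^th_p(t)$ lies between $(e^{\lambda t}-1)/\lambda$ and $e$ times this quantity, for $t\ge0$. Hence
$$\int_{-\infty}^te^{u-t}h_p(u)\,du\le\frac e\lambda\,h_p(t)\lesssim\sigma^{-1}h_p(t).$$
As $h_r$ is nondecreasing, it follows that
$$\sigma^2\mathcal Kh_B\lesssim\sigma h_B\qquad\text{unless }\{p,p'\}\subset B. \tag{20}$$

*One-sided derivatives.* For nonempty $B\subset\{p,r\}$ put $g_B=\prod_{a\in B}(h_a(t)+h_a(s))$. Then $\mathcal Ag_B\le5g_B$, and $\sigma^2\mathcal Kg_B\lesssim\sigma g_B$ by (20). We differentiate the equation of $\hat C$, first for $|B|=1$ and then for $|B|=2$. This gives
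$$|\partial_B\hat C|\lesssim\sigma^2\mathcal K\big[g_B+\mathcal A|\partial_B\hat C|\big],$$
so $|\partial_B\hat C|\lesssim\sigma g_B$ by (19). We restrict this to the diagonal, and then argue in the same way on (4) with the weight $h_B$. We obtain
$$|\partial_B\hat v(t)|+|\partial_BK(t,s)|\lesssim\sigma h_B .$$
Write $X$ for the vector in (4) and $\mathbf e_i$ for the coordinate vectors. We have shown that
$$\partial_aX=h_a(t)\big(\mathbf e_1+O(\sigma)\big)\quad(a=p,r),\qquad\partial_p\partial_rX=O(\sigma)\,h_p(t)h_r(t). \tag{21}$$
The same holds for primed letters, with $s$ and $\mathbf e_3$.

*Mixed derivatives.* If $B$ is mixed, then $\partial_BX=(\partial_BK)\,\mathbf e_5$. We expand $\partial_BF(X)$ as a sum over the partitions of $B$, and group the partitions according to their family $\mathcal B$ of mixed blocks. By (21),
$$\partial_B\Gamma=\sum_{\mathcal B}k_{B,\mathcal B}(t,s)\;h_{B\setminus\cup\mathcal B}\prod_{B'\in\mathcal B}\partial_{B'}K. \tag{22}$$
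Here $\mathcal B$ ranges over the families of disjoint mixed subsets of $B$, including the empty family. We have $k_{B,\{B\}}=\phi$, and in general
$$k_{B,\mathcal B}=\partial_c^j\partial_m^i\partial_{m'}^{i'}F(X)+O(\sigma)=\bar S^{(i+j)}(m_0)\,\bar S^{(i'+j)}(m_0)+O(\sigma+\eta).$$
In this formula $j=|\mathcal B|$, and $i,i'$ count the unprimed and primed letters of $B\setminus\cup\mathcal B$. Both $i+j$ and $i'+j$ belong to $\{1,2\}$. By the choice of $m_0$, all coefficients thus lie between two positive constants. Since $\partial_BK=\sigma^2\mathcal K\partial_B\Gamma$, induction on $|B|$ and the Neumann series show that $\partial_BK\ge0$ for every mixed $B$.

*Lower bound.* Let $B_0=\{p,p'\}$. By (22), $\partial_{B_0}\Gamma\ge\phi\,(\partial_{B_0}K+k_3h_{B_0})$ for some $k_3>0$. Comparison with (7) gives $\partial_{B_0}K+k_3h_{B_0}\ge k_3\Pi_\phi$. In the expansion (22) of $\Xi^{x,y}$ we keep only the families $\emptyset$ and $\{B_0\}$. This gives the lower bound.

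*Upper bound.* Let $B$ be mixed and contain $p$ but not $p'$. Then $\partial_BK\lesssim h_p(t)$, by induction from (22), (20) and (19). The symmetric statement holds for $p'$. So for $B\supset B_0$, each term of (22) in which $p$ and $p'$ do not share a block is $O(h_{B_0})$. Hence
$$\partial_B\Gamma\le\phi\,\partial_BK+k\Big(h_{B_0}+\sum_{B_0\subset B'\subsetneq B}\partial_{B'}K\Big).$$
The function $Y=\sum_{B\supset B_0}G^{2-|B|}\partial_BK$ therefore satisfies
$$Y\le\sigma^2\mathcal K\big[(\phi+k_1/G)(Y+k_4h_{B_0})\big]$$
for suitable constants $k_1,k_4$. Comparison with (7) gives $Y+k_4h_{B_0}\le k_4\Pi_{\phi+k_1/G}$. Finally $\Xi^{x,y}\lesssim G^2(Y+h_{B_0})$. ∎

## D Proof of proposition 6.3

Let $C_j,\Delta_j$ be the iterates of (3) starting from $C_0$. They are within $\varepsilon/2$ of the solution after $N=O(\log(1/\varepsilon))$ steps.

The lines on which $t$, $s$ or $t-s$ is an integer cut $[0,T]^2$ into triangles. Let $\|\cdot\|_l$ be the largest $C^l$ norm over these triangles. The exponential filters $\mathcal K_t,\mathcal K_s$ in one variable are bounded for $\|\cdot\|_l$, uniformly in $T$. To see this, split the integral where it crosses the lines; on each triangle, the crossing points are affine functions of $(t,s)$.

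We have $\partial_t\mathcal K=\mathcal K_s-\mathcal K$ and $\partial_s\mathcal K=\mathcal K_t-\mathcal K$, so $\mathcal K$ gains one derivative. By induction on $l$, the norms $\|C_j\|_l$ and $\|\Delta_j\|_l$ are bounded uniformly in $j$, $T$ and $I$.

We refine the triangulation to mesh $h$, with $1/h$ an integer. At each iteration we replace $\Delta_j$ by its interpolant of degree $l\ge2$ at Fekete points of each small triangle. The Lagrange polynomials of these points are bounded by $1$, so interpolation has norm $O(l^2)$. Before evaluating $F$ we project its argument onto its original convex domain, which does not increase errors. The errors then satisfy
$$e_{j+1}\le O(l^2)\,e_j+O_l(h^{l+1}),\qquad\text{so}\quad e_N=O_l\big(\varepsilon^{-O(\log l)}h^{l+1}\big).$$
It suffices to take $1/h=O_l(\varepsilon^{-O(\log l)/l})$.

The covariance is needed at the nodes $(t,s)$ and at the corresponding points $(t,t)$ and $(s,s)$. These lie on $O_l(1)$ translates of $h\mathbb Z^2$. On each translate, the value of $\mathcal K\varphi$ at a corner of a lattice square follows from its values at the three earlier corners and from the integral over that square. So one iteration costs $O_l(T^2/h^2)$ operations, as does the final integration. Taking $l$ large proves the claim. ∎

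## E Important constants

The constants are chosen in the order of the table.

| Constant | Role | Defined in |
|---|---|---|
| $m_0,\ \alpha_0$ | operating point and its slope | section 3.3 |
| $\sigma_0$ | bound on the disorder | assumption 2.1 |
| $\lambda$ | slack in the decay of the probe | section 4.2 |
| $\theta,\ \Lambda$ | tolerance and penalty on shifts | lemma 4.1 |
| $\eta,\ \kappa,\ \alpha_\pm$ | letter amplitude and resulting gains | lemma 3.2 |
| $G,\ \Theta,\ \gamma$ | letter duration and exponential rates | proposition 4.3 |
| $D,\ L$ | length and duration of a word | sections 4.1, 4.2 |
| $\zeta,\ R,\ W$ | perturbation size, rest, episode duration | section 5.1 |
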